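\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{url}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\VA}{\mathcal{V}_{\mathcal{A}}}
\newcommand{\VB}{\mathcal{V}_{\mathcal{B}}}
\newcommand{\re}{\mathrm{re}}
\newcommand{\vi}{\mathrm{vi}}

\title{Short Proofs for Vector-valued Privacy-Preserving\\ Average Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents in a network may need to average their vectors without revealing them.
Pan, Shao, Lu, Mesbahi, Li and Xi proposed an algorithm for this task that uses
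virtual coordinates and periodically switching rank-two edge weights. Their
main result is that, on a connected undirected graph, the algorithm reaches the
exact average and hides the initial state of every legitimate agent that has a
legitimate neighbor. This paper gives a short, self-contained proof of each
half. Convergence, with an explicit rate, follows because the switching weights
share an eigenbasis, in which the network splits into scalar networks. Privacy
follows by changing the flow on one edge at time zero, when the algorithm
leaves the weights between legitimate agents unrestricted. The privacy half
requires the first basis vector to have a non-zero virtual entry. The original
proof tacitly uses a stronger condition, and we show that without ours the
privacy statement is false.
\end{abstract}

\section{Introduction}

In average consensus, agents compute the mean of their initial states by
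exchanging messages with their neighbors. The usual protocol transmits the
states themselves. Privacy-preserving average consensus (PPAC) asks for the
same limit from messages that do not determine the individual states.

\citet{Pan22} gave a PPAC algorithm for vector-valued states, based on
matrix-weighted networks and called MWN-PPAC. Their main result has two halves:
exact average consensus (their Theorem~1), and privacy of each legitimate agent
with a legitimate neighbor (their Theorem~4). We give simpler proofs of both.
All comparisons and statement numbers refer to the arXiv text of their paper.

\subsection*{Literature Review}

For scalar weights on a connected graph, a small Laplacian step contracts the
vectors with zero sum; see \citet{XB04}. For semi-definite matrix weights,
connectivity is no longer enough \citep{TA17}. Switching matrix weights were
studied in continuous time by \citet{Pan21} and in discrete time by
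\citet{TTA21}. Theorem~3 of the latter paper gives average consensus under a
joint connectivity condition and a bound on the step size. It applies to
MWN-PPAC from time one onward once these hypotheses are checked, but the
convergence argument then resides in that theorem. \citet{Pan22} develop their
own general theory, which relates null spaces of block Laplacians to singular
values of transition matrices. Changes of basis that turn a matrix-weighted
Laplacian into scalar ones are familiar in other settings, such as the coherent
networks of \citet{Tian24}.

On the privacy side, \citet{RGW19} and \citet{Wang19} exploit freely chosen
weights in the first iteration. Wang's proof alters the initial values of two
neighbors, keeps their sum fixed, and compensates through those weights.
\citet{Pan22} follow this plan and add virtual coordinates, which let the
alteration lie in the kernel of the weights seen by an adversary. We keep both
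ideas. \citet{GKC18} mask inputs by quantities that are antisymmetric on edges,
and show that colluding agents learn at most the sum of the inputs over each
connected group of honest agents. Our edge flows play the role of their masks.
Lifted states and switching matrix weights have also been applied to private
matrix-scaled consensus \citep{Shang}.

\paragraph{Contributions.}
The algorithm and its two guarantees are due to \citet{Pan22}. The contribution
here is the proofs, which use only elementary linear algebra.

The original convergence proof rests on four lemmas and two auxiliary theorems.
We observe that the weights used from time one onward are simultaneously
diagonal. The standard scalar estimate, proved in one line in
\eqref{eq:estimate}, then replaces all six statements and also gives a rate.
The general results on non-commuting weights are neither needed nor reproved.

The original privacy proof solves two simultaneous vector equations on one
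edge, recomputes the next state for four classes of agents, and distinguishes
two local topologies. We prescribe the edge flows first and choose the weights
afterwards. This leaves one equation per modified edge, and the next states
agree by a single cancellation. The argument treats all topologies at once. It
also covers neighbors with equal virtual states, for which the original
construction is unavailable.

One hypothesis has to be made explicit. The privacy theorem needs condition
(V5) of \S\ref{sec:algorithm}, which is absent from the original list of design
conditions, although the original proof uses a stronger form of it. For every
vector set on that list that violates (V5), the privacy statement is false
(Example~\ref{ex:counter}). We therefore prove it for exactly those vector sets
for which it holds.

We fix the model in \S\ref{sec:problem} and recall the algorithm in
\S\ref{sec:algorithm}. The two proofs occupy \S\ref{sec:consensus} and
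\S\ref{sec:privacy}. Examples follow in \S\ref{sec:examples}, and
\S\ref{sec:conclusion} concludes.

\section{Notation and Problem Formulation}\label{sec:problem}

The agents are the nodes of a simple graph $\mathcal G=(\mathcal V,\mathcal E)$
with $\mathcal V=\{1,\dots,n\}$ and $n\ge2$. The neighbors of $i$ form the set
$\mathcal N_i$. Sums over $\mathcal E$ count each edge once, and $\|\cdot\|$ is
the Euclidean norm.

\subsection{Matrix-weighted Average Consensus}

At time $k=0,1,\dots$, agent $i$ has a state $x_i(k)\in\R^N$ and receives the
message $y_{j\to i}(k)=A_{ij}(k)x_j(k)$ from each neighbor $j$. Here
$A_{ij}(k)$ is a non-zero $N\times N$ weight matrix. For a step size
$\sigma>0$, the update is
\begin{equation}\label{eq:protocol}
x_i(k+1)=x_i(k)+\sum_{j\in\mathcal N_i}f_{ij}(k),
\qquad
f_{ij}(k)=\sigma A_{ij}(k)\bigl(x_j(k)-x_i(k)\bigr).
\end{equation}
We call $f_{ij}(k)$ the \emph{flow} into $i$ from $j$.

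\begin{assumption}\label{ass:graph}
The network is connected and undirected. In particular, the two ends of an edge
use the same weight: $A_{ij}(k)=A_{ji}(k)$ for all $k\ge0$.
\end{assumption}

Under this assumption $f_{ij}(k)=-f_{ji}(k)$, so $\sum_i x_i(k)$ does not
depend on $k$. We write $x^*=\frac1n\sum_i x_i(0)$ for the average, and $x(k)$
for the vector obtained by stacking the states.

\subsection{Attacker Model and Privacy Definition}

The agents are divided into a set $\VB$ of \emph{legitimate} agents and a set
$\VA$ of \emph{honest-but-curious} agents, or adversaries. The adversaries obey
the protocol and pool what they observe. Their \emph{view} consists of the
algorithm, its public parameters, and
\[
\bigl\{\mathcal N_a,\ x_a(k),\ A_{aj}(k),\ y_{j\to a}(k)\ :\
a\in\VA,\ j\in\mathcal N_a,\ k\ge0\bigr\}.
\]
The private datum of an agent, its \emph{real initial state}, is a vector in
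$\R^d$ that forms part of $x_i(0)$. An \emph{execution} is a run of
\eqref{eq:protocol} with any initial states and weights permitted in
\S\ref{sec:algorithm}. The graph, the sets $\VA$ and $\VB$, and the public
parameters are held fixed.

\begin{defn}[{\citealp[Definition~2]{Pan22}}]\label{def:privacy}
The privacy of $b\in\VB$ is \emph{preserved} if, for every execution and every
$s\in\R^d$, there is an execution in which the real initial state of $b$ is $s$
and the adversaries have the same inputs and the same view.
\end{defn}

\subsection{Objectives}

We must show that $x_i(k)\to x^*$ for every agent $i$, and that
Definition~\ref{def:privacy} holds for every legitimate agent with a legitimate
neighbor.

\section{Algorithm Design}\label{sec:algorithm}

This section restates the MWN-PPAC algorithm of \citet{Pan22}.

\subsection{Agent State Lifting}

Fix $d'\ge3$ and put $N=d'+d$. Each agent forms $x_i(0)\in\R^N$ by placing $d'$
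arbitrary \emph{virtual} coordinates in front of its real initial state. For
$u\in\R^N$, let $u^{\vi}$ denote the first $d'$ coordinates and $u^{\re}$ the
last $d$. Thus $(x^*)^{\re}$ is the average that the agents want.

\subsection{Dynamic Matrix-valued Edge Weight}

The public parameters are $\sigma$, $d$, $d'$ and vectors
$v_1,\dots,v_N\in\R^N$ with the following properties.
\begin{itemize}
\item[(V1)] They are pairwise orthogonal.
\item[(V2)] Each has at least two non-zero entries.
\item[(V3)] The vector $v_1$ has fewer than $d'$ non-zero entries.
\item[(V4)] The vector $v_N$ has no zero entry.
\end{itemize}
The weights depend only on the orthogonal projections $P_r$ onto the lines
$\R v_r$. We may therefore take $\|v_r\|=1$, so that $P_r=v_rv_r^\top$.

At time $0$, an edge between a legitimate agent and an adversary has weight
\begin{equation}\label{eq:weight0}
A_{ij}(0)=\alpha_{ij}P_1+\beta_{ij}P_N,\qquad \alpha_{ij},\beta_{ij}>0 .
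\end{equation}
On every other edge the matrix $A_{ij}(0)=A_{ji}(0)$ is arbitrary. It need not
be positive semi-definite.

Let $T=N-1$, and let $\rho(k)\in\{1,\dots,T\}$ be congruent to $k$ modulo $T$.
At times $k\ge1$, every edge has weight
\begin{equation}\label{eq:weightk}
A_{ij}(k)=\gamma_{ij}^{\rho(k)}P_{\rho(k)}+\zeta_{ij}^{\rho(k)}P_N,
\qquad
0<\gamma_{ij}^{\rho(k)},\ \zeta_{ij}^{\rho(k)}<\frac1{4(n-1)\sigma},
\end{equation}
where the superscripts are indices.

For privacy, but not for convergence, one more condition is required.
\begin{itemize}
\item[(V5)] The virtual part $v_1^{\vi}$ is non-zero.
\end{itemize}

\begin{rem}
The proof of Theorem~4 in \citet{Pan22} uses the equation
$(v_1^{\vi})^\top h^{\vi}=0$ to ensure $P_1h=0$, for a shift $h$ whose real
part is arbitrary. This presupposes $v_1^{\re}=0$, which implies (V5). The
explicit vector set in that paper has $v_1$ proportional to $(1,1,0,\dots,0)$,
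so it satisfies (V5) as well.
\end{rem}

\section{Average Consensus Analysis}\label{sec:consensus}

Let $w>0$ be the least of the finitely many coefficients $\gamma_{ij}^{r}$ and
$\zeta_{ij}^{r}$ in \eqref{eq:weightk}. Put
\[
Z=\Bigl\{z\in\R^n:\sum_i z_i=0\Bigr\},\qquad
\lambda=\min_{z\in Z,\ \|z\|=1}\ \sum_{\{i,j\}\in\mathcal E}(z_i-z_j)^2 .
\]
The number $\lambda$ is the algebraic connectivity of $\mathcal G$. It is
positive, because on a connected graph the sum vanishes only for constant $z$.

\begin{thm}\label{thm:consensus}
Under Assumption~\ref{ass:graph} and \textup{(V1)--(V4)}, every execution of
MWN-PPAC satisfies $x_i(k)\to x^*$ for all $i$. More precisely,
$q=1-\sigma w\lambda$ lies in $[\frac12,1)$, and for $k\ge1$,
\[
\|x(k)-\mathbf 1_n\otimes x^*\|\le
q^{\lfloor (k-1)/T\rfloor}\,\|x(1)-\mathbf 1_n\otimes x^*\| .
\]
\end{thm}

\begin{proof}
Fix $r\in\{1,\dots,N\}$ and put $z_i(k)=v_r^\top(x_i(k)-x^*)$. The sum of the
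states is conserved, so $z(k)\in Z$. For $k\ge1$, orthogonality gives
$v_r^\top A_{ij}(k)=w_{ij}(k)\,v_r^\top$, where $w_{ij}(k)$ equals
$\gamma_{ij}^{\rho(k)}$ if $r=\rho(k)$, equals $\zeta_{ij}^{\rho(k)}$ if $r=N$,
and is zero otherwise. Multiplying \eqref{eq:protocol} by $v_r^\top$ yields
\[
z(k+1)=(I-\sigma L_k)z(k),\qquad\text{where}\quad
(L_kz)_i=\sum_{j\in\mathcal N_i}w_{ij}(k)(z_i-z_j).
\]
The $n\times n$ matrix $L_k$ is symmetric and maps $Z$ into $Z$.

If $r\notin\{\rho(k),N\}$, then $z(k+1)=z(k)$. If $r\in\{\rho(k),N\}$, then
every unit vector $z\in Z$ satisfies
\begin{equation}\label{eq:estimate}
\sigma w\lambda\le\sigma z^\top L_kz
=\sum_{\{i,j\}\in\mathcal E}\sigma w_{ij}(k)(z_i-z_j)^2
\le\sum_{i<j}\frac{(z_i-z_j)^2}{4(n-1)}
=\frac{n}{4(n-1)}\le\frac12 .
\end{equation}
In this case the eigenvalues of $I-\sigma L_k$ on $Z$ lie in $[\frac12,q]$, so
$\|z(k+1)\|\le q\|z(k)\|$. This case occurs at least once in any $T$
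consecutive steps. Hence $\|z(k)\|\le q^{\lfloor(k-1)/T\rfloor}\|z(1)\|$.
Squaring and summing over the orthonormal basis $v_1,\dots,v_N$ gives the
stated bound.
\end{proof}

\section{Privacy-preserving Analysis}\label{sec:privacy}

The idea is to give agent $b$ an extra vector $h$, taken from its neighbor $m$,
and to let $b$ return it in the first step.

\begin{thm}\label{thm:privacy}
Under Assumption~\ref{ass:graph} and \textup{(V1)--(V5)}, MWN-PPAC preserves
the privacy of every $b\in\VB$ that has a neighbor $m\in\VB$.
\end{thm}

\begin{proof}
Fix an execution and a vector $s\in\R^d$. Symbols without a time argument refer
to time $0$.

\emph{States.} Consider the vectors $h\in\R^N$ with
\begin{equation}\label{eq:shift}
h^{\re}=s-x_b^{\re},\qquad v_1^\top h=v_N^\top h=0 .
\end{equation}
By (V3) and (V5), $v_1^{\vi}$ has both a zero and a non-zero entry, while
$v_N^{\vi}$ has no zero entry by (V4). So \eqref{eq:shift} imposes two
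independent linear equations on the $d'\ge3$ entries of $h^{\vi}$, and it has
infinitely many solutions. Put
\[
\bar x_b=x_b+h,\qquad \bar x_m=x_m-h,\qquad
\bar x_i=x_i\quad(i\ne b,m),
\]
so that $\bar x_b^{\re}=s$. Let $\mathcal F$ be the set of edges that join two
legitimate agents and meet $\{b,m\}$. On each edge of $\mathcal F$ we have
$\bar x_j-\bar x_i=x_j-x_i+ch$ with $c\in\{\pm1,\pm2\}$, which vanishes for at
most one $h$. Fix a solution $h$ of \eqref{eq:shift} for which none of these
differences vanishes.

\emph{Weights.} We want the flows at time $0$ to become
\begin{equation}\label{eq:flows}
\bar f_{bm}=f_{bm}-h,\qquad \bar f_{mb}=f_{mb}+h,\qquad
\bar f_{ij}=f_{ij}\quad\text{on all other edges}.
\end{equation}
For $\{i,j\}\in\mathcal F$, let $\bar A_{ij}$ be the matrix that sends the
non-zero vector $\bar x_j-\bar x_i$ to $\bar f_{ij}/\sigma$ and is the identity
on its orthogonal complement. Exchanging $i$ and $j$ negates both vectors, so
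$\bar A_{ij}=\bar A_{ji}$. This is a permitted weight, and it produces the flow
$\bar f_{ij}$. Keep all other weights, at time $0$ and at later times.

An edge outside $\mathcal F$ either misses $\{b,m\}$, or joins $b$ or $m$ to an
adversary. In the latter case $A_{ij}h=0$, by \eqref{eq:weight0} and
\eqref{eq:shift}. Either way, the two messages on the edge at time $0$ are
unchanged, and hence so is its flow. Thus \eqref{eq:flows} holds on every edge.

\emph{View.} No edge of $\mathcal F$ meets $\VA$, so the adversaries' inputs
and their observations at time $0$ are unchanged. In \eqref{eq:protocol}, the
changes $\pm h$ of the states cancel the changes $\mp h$ of the flows. Hence
$\bar x_i(1)=x_i(1)$ for all $i$, and the two executions coincide from time $1$
onward.
\end{proof}

\begin{rem}
The new weights can also be chosen symmetric. In an orthonormal basis whose
first vector is parallel to $\bar x_j-\bar x_i$, the flow prescribes only the
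first column of $\bar A_{ij}$. As in the original proof, the new weights are
not claimed to be positive semi-definite.
\end{rem}

The same construction determines exactly what the adversaries learn about the
real initial states. The following corollary is the analogue for MWN-PPAC of
the result of \citet{GKC18}. For a component with a single agent, it recovers
Remark~9 of \citet{Pan22}: a legitimate neighbor is necessary for privacy.

\begin{cor}\label{cor:components}
Suppose that Assumption~\ref{ass:graph} and \textup{(V1)--(V5)} hold and that
$\VA\ne\emptyset$. Fix an execution. Vectors $s_i\in\R^d$, $i\in\VB$, are the
real initial states of the legitimate agents in some execution with the same
view if and only if
\[
\sum_{i\in C}s_i=\sum_{i\in C}x_i^{\re}(0)
\]
for every connected component $C$ of the subgraph induced by $\VB$.
\end{cor}

\begin{proof}
Suppose that the sums agree, and take a spanning tree of a component $C$. Apply
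the construction above to a leaf $b$ and its neighbor $m$ in the tree, with
$s=s_b$. Remove $b$ from the tree and repeat. Each step preserves the view and
the sum over $C$, and changes only the initial states of $b$ and $m$. The last
remaining agent therefore also has its prescribed state. Do this for each
component.

Conversely, fix $a_0\in\VA$ and sum \eqref{eq:protocol} over $C$ and over time.
The flows inside $C$ cancel, so Theorem~\ref{thm:consensus} gives
\[
\sum_{i\in C}x_i(0)=\lim_{k\to\infty}\Bigl(|C|\,x_{a_0}(k)
-\sum_{l=0}^{k-1}\ \sum_{i\in C}\ \sum_{a\in\mathcal N_i\cap\VA}f_{ia}(l)\Bigr).
\]
Since $f_{ia}(l)=\sigma\bigl(A_{ai}(l)x_a(l)-y_{i\to a}(l)\bigr)$, the view
determines the right-hand side.
\end{proof}

\section{Examples}\label{sec:examples}

Both examples use the path with edges $\{a,b\}$ and $\{b,m\}$, where $a$ is the
only adversary, and take $d'=3$. Basis vectors are listed before normalization.

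\begin{example}[Equal initial states]
Let $d=1$, and let $v_1,\dots,v_4$ be
\[
(1,-1,0,0),\quad(1,1,-2,0),\quad(1,1,1,-3),\quad(1,1,1,1).
\]
Suppose that $x_b(0)=x_m(0)=0$. The original construction needs
$x_m^{\vi}(0)-x_b^{\vi}(0)$ to belong to a linearly independent pair, so it
does not apply here. For any $s\in\R$, the vector $h=(1,1,-2-s,s)$ solves
\eqref{eq:shift}. Take $\bar x_b(0)=h$, $\bar x_m(0)=-h$, and any weight that
gives $\bar f_{bm}=-h$, for instance $\bar A_{bm}(0)=I/(2\sigma)$. Agent $a$
still receives the message $0$ at time $0$, and all states at time $1$ are
unchanged.
\end{example}

\begin{example}[Necessity of (V5)]\label{ex:counter}
Take any vector set that satisfies (V1)--(V4) and has $v_1^{\vi}=0$. Agent $a$
knows $A_{ab}(0)$, and hence $\alpha_{ab}$. From its first message it computes
\[
\alpha_{ab}^{-1}\,v_1^\top y_{b\to a}(0)=v_1^\top x_b(0)
=(v_1^{\re})^\top x_b^{\re}(0).
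\]
Since $v_1^{\re}\ne0$, the view excludes every $s$ outside an affine
hyperplane. So the privacy of $b$ is not preserved, although $m$ is legitimate.
Such vector sets exist. For $d=2$, let $v_1,\dots,v_5$ be
\[
(0,0,0,1,-1),\quad(0,0,-2,1,1),\quad(0,-3,1,1,1),\quad
(-4,1,1,1,1),\quad(1,1,1,1,1).
\]
\end{example}

\section{Concluding Remarks}\label{sec:conclusion}

From time one onward, MWN-PPAC is a family of scalar averaging iterations in a
fixed orthonormal basis, and this accounts for its convergence. At time zero,
the flow between two legitimate neighbors can undo a transfer of initial state
between them. Under (V5), the virtual coordinates hide that transfer from the
adversaries, and this accounts for privacy.

Two features of the original model remain. Rule \eqref{eq:weight0} depends on
which agents are adversaries, and Definition~\ref{def:privacy} concerns which
inputs are possible, not how probable they are.

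\begin{thebibliography}{99}

\bibitem[Gupta et~al.(2018)]{GKC18}
Gupta, N., Katz, J., Chopra, N., 2018.
Information-theoretic privacy in distributed average consensus.
arXiv:1809.01794.

\bibitem[Pan et~al.(2022)]{Pan22}
Pan, L., Shao, H., Lu, Y., Mesbahi, M., Li, D., Xi, Y., 2022.
Vector-valued privacy-preserving average consensus.
arXiv:2209.10786.

\bibitem[Pan et~al.(2021)]{Pan21}
Pan, L., Shao, H., Mesbahi, M., Xi, Y., Li, D., 2021.
Consensus on matrix-weighted switching networks.
IEEE Transactions on Automatic Control 66, 5990--5996.

\bibitem[Ruan et~al.(2019)]{RGW19}
Ruan, M., Gao, H., Wang, Y., 2019.
Secure and privacy-preserving consensus.
IEEE Transactions on Automatic Control 64. arXiv:1707.04491.

\bibitem[Shang(n.d.)]{Shang}
Shang, Y.
Privacy preservation in matrix-scaled consensus. Abstract at
\url{https://researchportal.northumbria.ac.uk/en/publications/privacy-preservation-in-matrix-scaled-consensus/}.

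\bibitem[Tian et~al.(2024)]{Tian24}
Tian, Y., Kojaku, S., Sayama, H., Lambiotte, R., 2024.
Matrix-weighted networks for modeling multidimensional dynamics.
arXiv:2410.05188.

\bibitem[Tran et~al.(2021)]{TTA21}
Tran, Q.V., Trinh, M.H., Ahn, H.-S., 2021.
Discrete-time matrix-weighted consensus.
IEEE Transactions on Control of Network Systems 8(4).
Statement numbers refer to arXiv:2006.15530.

\bibitem[Trinh and Ahn(2017)]{TA17}
Trinh, M.H., Ahn, H.-S., 2017.
Theory and applications of matrix-weighted consensus.
arXiv:1703.00129.

\bibitem[Wang(2019)]{Wang19}
Wang, Y., 2019.
Privacy-preserving average consensus via state decomposition.
IEEE Transactions on Automatic Control 64. arXiv:1902.09576.

\bibitem[Xiao and Boyd(2004)]{XB04}
Xiao, L., Boyd, S., 2004.
Fast linear iterations for distributed averaging.
Systems \& Control Letters 53, 65--78.

\end{thebibliography}

\end{document}
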